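# Kant-Guard: An Optimal Learning Equilibrium for Symmetric Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm that cooperates with its own copies is of limited use if one agent can profit by running something else. We give an algorithm, Kant-Guard, that is near-optimal when everyone adopts it and stable against unilateral deviation, in every episodic symmetric Markov game with any number of agents. The game is unknown, rewards are noisy and private, agents may see the state from their own perspectives, and there is no communication channel or shared seed. With $N$ agents, horizon $H$, $D$ parameters and $T$ episodes, every agent obtains the largest possible per-capita payoff up to regret $\tilde O(\sqrt{H^3DT}+N^2HD)$. A deviator who knows the game earns at most $O(NHD\log T)$ more than the group average. Both rates are optimal in $D$ and $T$, the first up to logarithmic factors. When the agents share a common state, a polylogarithmic bound holds even if they see only action counts and never identify the deviator. With the one-bit feedback of Kant-Q, by contrast, every algorithm can be exploited at a constant rate for exponentially many rounds.

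## 1 Introduction

A learning algorithm meant for many AI agents in a shared environment should pass two tests. It should be the algorithm each agent wants everyone to run, which is the Kantian test of Roemer (2019). It should also be the algorithm each agent wants to run when the others do, which is Nash's test. In a social dilemma the two tests select different actions. We show that in symmetric Markov games a single learning algorithm passes both.

Bharadwaj, Gujar and Narahari (2026) address the first test with Kant-Q, which learns the best action for all agents to take together. They leave two problems open that we take up here. Kant-Q does not cover agents who see the state from different perspectives, for whom a policy must be universalised. It also has no defence against a defector.

The usual defence is punishment, and the difficulty is that the punishment must itself be learned. The other agents never see what the deviator earns, and the deviator can keep them out of the positions in which they would find out. With three or more agents they cannot correlate their moves in secret. In a large population they may not even know who the deviator is.

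Our punishers maintain an *imputed game*. They move its parameters in the direction that makes the deviator's past behaviour look more profitable, and they play a symmetric equilibrium of its relative payoffs. Symmetry guarantees that nobody can beat the average in the imputed game. The deviator's true advantage is therefore bounded by the regret of the parameter updates, which we show is logarithmic. The paper makes four contributions.

- **An optimal learning equilibrium.** In every symmetric Markov game, Kant-Guard gives each agent the best per-capita payoff of any joint policy, with $\tilde O(\sqrt T)$ regret. No deviator beats the group average by more than $9NHD\log_2(2T)$ (Theorems 1 and 2). The bounds involve no gap, mixing or genericity assumption.
- **Enforcement without identification.** In common-state games, anonymous action counts suffice for a polylogarithmic bound, even though the deviator takes part in every vote (Theorem 3 and Corollary 2).
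- **Matching lower bounds.** For fixed $N$ and $H=2$, regret of order $\sqrt{DT}$ and exploitation of order $D\log(T/D)$ are unavoidable (Theorem 4).
- **A barrier for the match bit.** With Kant-Q's feedback, a deviator can earn $N/2$ times the best per-capita payoff for $e^{\Omega(N)}$ rounds, whatever algorithm the others use (Theorem 5).

## 2 Related Work

**Learning equilibrium.** Brafman and Tennenholtz (2004) asked that learning algorithms themselves be in equilibrium. They proved existence when all payoffs are observed, and non-existence in general when payoffs are private. Positive results with private payoffs followed for repeated symmetric matrix games (Brafman and Tennenholtz 2005), resource selection games (Ashlagi, Monderer and Tennenholtz 2007) and symmetric congestion games (Tennenholtz and Zohar 2009). These games have no states. Foolproof Cooperative Learning (Jacq et al. 2020) treats symmetric stochastic games, but its updates use the other players' rewards and its guarantee is asymptotic. Shah and Marden (2026) show how one deviant undermines uncoupled welfare-maximising dynamics. We take from this literature the scheme of rotating roles and punishing departures. We know of no earlier optimal learning equilibrium for general symmetric Markov games with private rewards.

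**Equal share in symmetric games.** The copycat strategy of Feldman, Kalai and Tennenholtz (2010) keeps two players within $O(\sqrt T)$ of each other without observing payoffs. Ablin and Cohen (2025) extend it to two-player Markov games and prove that $\sqrt T$ is tight in that setting. They run gradient descent on a virtual payoff function, and our imputed game builds on that idea. Ge et al. (2024) study one learner seeking an equal share against many opponents. They record the one-stage case of our Lemma 1.

**Fast rates against an adversary.** Maiti, Jamieson and Ratliff (2023) and Zhang (2026) obtain instance-dependent polylogarithmic regret in two-player zero-sum matrix games. There, the learner's reward reveals the opponent's. Reacting to the opponent with steps of order $1/n$ inside doubling epochs appears in Maiti et al., and biasing a model estimate by its value goes back to Kumar and Becker (1982). Our cooperative phase is standard optimistic learning (Jaksch, Ortner and Auer 2010; Azar, Osband and Munos 2017), with messages encoded in actions as in Boursier and Perchet (2019).

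## 3 Setting and Algorithm

### 3.1 Symmetric Markov games

There are $N\ge2$ agents with a common action set $A=\{a_1,\dots,a_m\}$, $m\ge2$. An episode has $H$ steps and passes through disjoint finite layers of states $S_1=\{s_1\},S_2,\dots,S_{H+1}=\{s_{\rm end}\}$. Given the past, the state $s$ and the joint action $b\in A^N$, the next state has law $P(\cdot\mid s,b)$. Agent $i$ receives a reward in $[0,1]$ with conditional mean $r^i(s,b)$. Different agents' rewards may be correlated.

Permutations $\sigma$ of the agents act on each layer, and act on joint actions by $(\sigma b)_{\sigma(i)}=b_i$.

**Definition 1 (Symmetric Markov game).** The game is *symmetric* if, for all $\sigma,i,s,b,s'$,
$$r^{\sigma(i)}(\sigma s,\sigma b)=r^i(s,b),\qquad P(\sigma s'\mid\sigma s,\sigma b)=P(s'\mid s,b).$$
It is a *common-state* game if also $\sigma s=s$ for all $\sigma$ and $s$.

The fishery studied by Bharadwaj et al. is a common-state game. In the iterated Prisoner's Dilemma, swapping the agents exchanges the states $CD$ and $DC$, so the agents have different perspectives. Any finite-horizon Markov game becomes symmetric if an added first step deals out its roles uniformly at random.

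We write $[\,\cdot\,]$ for the orbit of a tuple under all permutations. A *position* is an orbit $z=[i,s,b]$. A *scene* is an orbit $y=[s,b]$. The *outcomes* of this scene are the orbits $o=[s,b,s']$ with $s'$ in the next layer, and $B_y$ is their number.

A symmetric game is specified by a mean reward $r(z)\in[0,1]$ for each position and a distribution $q_y$ on the outcomes of each scene. The kernel $P(\cdot\mid s,b)$ spreads the mass $q_y(o)$ evenly over the states $s'$ with $[s,b,s']=o$. Every choice of $(r,q)$ gives a symmetric game.

Let $D$ be the number of orbits $[i,s,b,s']$. There are at most $D$ positions, and $\sum_yB_y\le D$. In a common-state game,
$$D\le mN^{m-1}\sum_h|S_h||S_{h+1}|.$$
For fixed $m$, the number $D$ remains polynomial in $N$ if each agent also has a local state from a fixed finite set.

### 3.2 Efficiency and exploitation

Each agent knows its own index, $N$, $A$, the states and the action of permutations on them. It does not know $r$ or $q$. It observes the states, the joint actions and its own rewards. Section 4.1 weakens the observation of actions.

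Let $R^i_T$ be agent $i$'s total reward in $T$ episodes, and let $\bar R_T=\frac1N\sum_iR^i_T$. Let $W(\pi)$ be the expected per-capita return of a joint policy $\pi$ in one episode, and let $W^*=\max_\pi W(\pi)$. However the agents behave,
$$\mathbb E\bar R_T\le TW^*.\tag{1}$$
In particular, $W^*$ is at least the value of every common policy, whether deterministic or randomised.

A *deviator* $d$ follows an arbitrary strategy while the other agents, called *honest*, follow the algorithm. The deviator may know the game and the whole past, including everyone's rewards. It does not see the honest agents' current or future coin flips.

**Definition 2 (Advantage).** An agent's *relative reward* is its reward minus the average reward of all $N$ agents. A deviator's *advantage* is its expected total relative reward, $\mathbb E[R^d_T-\bar R_T]$.

In a known game, the advantage can be held to zero.

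**Lemma 1 (Equal share).** Let $(\tilde r,\tilde q)$ be a symmetric game with kernel $\tilde P$ and mean relative rewards $\tilde\rho^i(s,b)$. There are Markov policies $x^i$ and functions $\tilde V^i$ such that $|\tilde V^i|\le H$, $\tilde V^i(s_1)=\tilde V^i(s_{\rm end})=0$, and, for every agent $i$, nonterminal state $s$ and action $b_i$,
$$\mathbb E\Big[\tilde\rho^i(s,b)+\sum_{s'}\tilde P(s'\mid s,b)\tilde V^i(s')\Big]\le\tilde V^i(s).\tag{2}$$
The expectation is over independent actions $b_j\sim x^j(s)$, $j\ne i$.

Appendix A.1 proves this. We fix a rule that selects one such pair $(x,\tilde V)$ for each game.

### 3.3 Kant-Guard algorithm

Kant-Guard starts in a cooperation phase (Algorithm 1). If an agent $d$ departs from the prescribed actions, the others finish the episode and switch permanently to an enforcement phase (Algorithm 2). Neither phase needs to know $T$.

**Blocks and messages.** For a deterministic joint policy $\pi$, define $\sigma\pi$ by $(\sigma\pi)(\sigma s)=\sigma(\pi(s))$. Let $\tau$ be the cyclic shift of the agents. A *block with plan $\pi$* consists of $N$ episodes in which $\pi,\tau\pi,\dots,\tau^{N-1}\pi$ are played in turn.

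An agent sends a bit by choosing the plan of a *message block*. In the plan for $0$, everyone always plays $a_1$. The plan for $1$ differs only in that the sender plays $a_2$ at $s_1$. The first step reveals the choice.

> **Algorithm 1: Cooperation**
>
> Let $n(y)$ count visits to scene $y$ in planning blocks. Initially $\hat n(y)=0$, $\hat\mu_y=0$ and $\hat q_y$ is uniform. Repeat:
>
> 1. Let $t$ be the current episode number and $\iota_t=\ln(3Dt)$. Set $\beta(y)=4H\sqrt{B_y\iota_t/\hat n(y)}$, or $\infty$ if $\hat n(y)=0$.
> 2. Working backwards from $V(s_{\rm end})=0$, set
> $$Q(y)=\min\{H,\ \hat\mu_y+\langle\hat q_y,V\rangle+\beta(y)\},\qquad V(s)=\max_bQ([s,b]).$$
> Here $V$ is constant on orbits, and assigns to an outcome the value of its last state.
> 3. Play a *planning block* with the greedy plan, breaking ties by a fixed rule.
> 4. Refresh each scene with $n(y)\ge\max\{1,2\hat n(y)\}$. Set $\hat n(y)=n(y)$, and let $\hat q_y$ be the empirical distribution of its outcomes. Each agent sends the integer part of its total reward from these visits, in $\lceil\log_2(n(y)+1)\rceil$ bits. Set $\hat\mu_y$ to the sum of these integers divided by $Nn(y)$.

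In the enforcement phase, each position and each scene has a *level* $k$, which sets its step size. A bit now takes one *message episode*: the sender's first action is $a_1$ or $a_2$, and all other honest actions are $a_1$. The remaining episodes are *regular*. Only regular episodes of this phase supply visits and samples.

> **Algorithm 2: Enforcement against $d$**
>
> Initially all levels are $0$, $\tilde r=\hat r=0$, and each $\tilde q_y$ is uniform. Repeat:
>
> 1. Take $(x,\tilde V)$ from Lemma 1 for the imputed game $(\tilde r,\tilde q)$. Each honest agent $j$ plays $x^j$ for one regular episode.
> 2. For each step $(s,b)$ of that episode, with scene $y$, define
> $$g(z)=\mathbf 1\{[d,s,b]=z\}-\tfrac1N\,\#\{j:[j,s,b]=z\}.$$
> Let $v(o)$ be the average of $\tilde V^d(s')$ over the states $s'$ with $[s,b,s']=o$. With $\Pi$ denoting Euclidean projection, update
> $$\tilde r(z)\leftarrow\Pi_{[0,1]}\big(\tilde r(z)+2^{-k(z)}g(z)\big),\qquad \tilde q_y\leftarrow\Pi_{\rm simplex}\Big(\tilde q_y+\frac{v}{2^{k(y)}H\sqrt{B_y}}\Big).$$
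> 3. If a scene $y$ now has $2^{k(y)+1}$ visits, raise its level by one and reset $\tilde q_y$ to the empirical distribution of its outcomes.
> 4. If some honest agent has now occupied a position $z$ exactly $2^{k(z)+1}$ times, raise the level of $z$ by one, to $k$. The lowest-indexed such agent computes its mean reward $\bar X$ at $z$. It sends the integer $u$ nearest to $2^{k/2}(\bar X-\hat r(z))$, in signed unary with $|u|+2$ bits. Reset both $\hat r(z)$ and $\tilde r(z)$ to $\Pi_{[0,1]}(\hat r(z)+2^{-k/2}u)$.

Pending messages are always sent in a fixed order. The imputed game is a function of the public history, so all honest agents agree on it.

## 4 Guarantees of Kant-Guard

Write $L=\log_2(2T)$. We analyse the two phases separately. During cooperation, a false report can change the plan, but every plan is shared equally.

**Proposition 1 (Cooperation).**

(a) For every deviator, the expected total relative reward in the cooperation phase, up to episode $T$, is at most $2NH$ in absolute value.

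(b) If all agents are honest, then for every $i$,
$$\mathbb ER^i_T\ge TW^*-32\sqrt{H^3DT\ln(3DT)}-4N^2HDL^2.$$

See Appendix A.2. During enforcement, the main obstacle is that the deviator may occupy a position arbitrarily often while no honest agent samples it. The usual regret bound for gradient ascent charges for every such visit. Part (b) of the next lemma charges only for negative gradients, and these occur only when an honest agent obtains a sample.

**Lemma 2 (Gradient ascent).** Let $\mathcal K$ be closed and convex, let $u,u_1\in\mathcal K$, and let $u_{t+1}=\Pi_{\mathcal K}(u_t+\eta g_t)$.

(a) (Zinkevich 2003.) $\displaystyle\sum_t\langle u-u_t,g_t\rangle\le\frac{\|u-u_1\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2$.

(b) If $\mathcal K=[0,1]$ and $|g_t|\le1$, then, with $g^-=\max\{-g,0\}$,
$$\sum_t(u-u_t)g_t\le\frac{(u-u_1)^2}{2\eta}+1+2\eta\sum_tg_t^-.$$

See Appendix A.3.

**Theorem 1 (Enforcement).** In every symmetric Markov game, if all agents other than $d$ run Algorithm 2 for $T$ episodes, then $d$'s advantage is at most $7NHDL$.

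*Proof.* The layers are disjoint. Hence in one episode a scene is visited at most once, and an agent occupies a given position at most once. Each scene and position therefore passes through at most $L$ levels.

**Step 1. The advantage is at most a regret.** Consider a regular episode, with states $s_h$, scenes $y_h$ and vectors $g_h,v_h$ from line 2. Given the past and the joint action at step $h$, the deviator's mean relative reward is $\langle r,g_h\rangle$, and the mean of $\tilde V^d(s_{h+1})$ is $\langle q_{y_h},v_h\rangle$. Since $\tilde V^d$ vanishes at both ends of the episode, the expected relative reward for the episode equals
$$\mathbb E\sum_h\big[\langle r,g_h\rangle+\langle q_{y_h},v_h\rangle-\tilde V^d(s_h)\big].$$
Given the past and the deviator's action, the honest actions are independent draws from $x$. By (2), the same expression with $(\tilde r,\tilde q)$ in place of $(r,q)$ is at most zero. Subtracting, the advantage from regular episodes is at most
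$$\mathbb E\sum\langle r-\tilde r,g\rangle+\mathbb E\sum\langle q_y-\tilde q_y,v\rangle,\tag{3}$$
where the sums run over all their steps.

**Step 2. Transitions.** Fix a scene $y$ and a level $k\ge1$. The centred outcome indicators from the first $2^k$ visits are martingale differences, each with conditional second moment at most $1$. So the squared error of $\tilde q_y$ at the start of level $k$ has expectation at most $2^{-k}$. Here and below, a quantity attached to a level is taken to be zero if that level is not reached. The bound also holds for the uniform initial value at $k=0$.

The level contains at most $2^{k+1}$ visits, and $\|v\|^2\le H^2B_y$. By Lemma 2(a), it contributes at most $\frac32H\sqrt{B_y}$ in expectation. The second term of (3) is thus at most $\frac32HDL$.

**Step 3. Reward estimates and messages.** Fix a position $z$ and a level $k\ge1$. For each honest agent, the sum of its centred rewards over its first $2^k$ visits, stopped at episode $T$, has second moment at most $2^k/4$. Summing over the possible senders gives
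$$\mathbb E(\bar X-r(z))^2\le(N-1)2^{-k}/4.$$
Let $\epsilon_k=|\hat r(z)-r(z)|$ after the reset. Rounding adds at most $2^{-k/2}/2$ to the error, and projection cannot increase it. Hence
$$\mathbb E\epsilon_k^2\le N2^{-k}.\tag{4}$$
This also holds for $k=0$.

Since $|u|\le\frac12+2^{k/2}\big(|\bar X-r(z)|+\epsilon_{k-1}\big)$, the expected message length is at most
$$\tfrac52+\tfrac12\sqrt N+\sqrt{2N}\le4\sqrt N.$$
A message episode gives the deviator a relative reward of at most $H$. Message episodes therefore contribute at most $4\sqrt NHDL$.

**Step 4. Rewards.** At any step, $g(z)^-$ is at most $1/N$ times the number of honest agents in position $z$. During level $k$, each honest agent occupies $z$ at most $2^{k+1}$ times. So $\sum g(z)^-\le2^{k+1}$ over the level, however long it lasts. By Lemma 2(b) and (4), the level contributes at most $N/2+5$ in expectation. The first term of (3) is thus at most $(N/2+5)DL$.

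The total is $DL\big(\frac32H+4\sqrt NH+\frac N2+5\big)\le7NHDL$. ∎

**Theorem 2 (Kant-Guard is efficient and unexploitable).** In every symmetric Markov game and for every $T\ge1$:

(a) If all agents run Kant-Guard, then for every $i$,
$$\mathbb ER^i_T\ge TW^*-32\sqrt{H^3DT\ln(3DT)}-4N^2HDL^2.$$

(b) If all agents other than $d$ run Kant-Guard, then for every strategy of $d$,
$$\mathbb ER^d_T\le\mathbb E\bar R_T+9NHDL\le TW^*+9NHDL.$$

*Proof.* Part (a) is Proposition 1(b). For part (b), honest agents never depart from a plan, so enforcement can only be directed at $d$. The cooperation phase contributes at most $2NH$ by Proposition 1(a). Enforcement starts with fresh counters, so Theorem 1 applies conditionally on the history at the switch. The last inequality is (1). ∎

**Corollary 1 (A Kantian and Nash equilibrium of algorithms).** Let $\varepsilon_T=\tilde O(\sqrt{H^3DT}+N^2HD)$ be the sum of the error terms in Theorem 2. In every symmetric Markov game:

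- no algorithm adopted by everyone in place of Kant-Guard improves every agent's expected total reward by more than $\varepsilon_T$;
- no agent gains more than $\varepsilon_T$ by abandoning Kant-Guard alone.

For long-run average expected rewards, Kant-Guard is an exact Nash equilibrium, with the Pareto-efficient payoff $(W^*,\dots,W^*)$.

*Proof.* The first claim follows from (1) and Theorem 2(a), and the second from parts (a) and (b). For the last, divide by $T$ and let $T\to\infty$. ∎

### 4.1 Anonymous monitoring

Suppose now that the game has a common state. Each agent sees only the state, its own reward, and the counts $c(a)=\#\{j:b_j=a\}$. For $N=2$ the counts reveal the joint action, so let $N\ge3$. The gradient $g$ of Algorithm 2 is no longer observed, and the deviator cannot be excluded from communication.

We allow a coarser notion of position. Let $\zeta$ be any known map into a finite set $Z$ such that agent $i$'s mean reward is $r(z^i)$, where $z^i=\zeta(s,b_i,c)$. The positions of Section 3.1 are always a valid choice.

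Let $K$ be a known bound on the number of steps. Put $\kappa=\lceil3\ln(2N|Z|K)\rceil$ and $n_k=6\kappa2^k$. A position at level $k(z)$ has step size $\eta(z)=1/n_{k(z)}$. A *vote* is a step at which each agent plays $a_2$ for yes and $a_1$ for no. All other steps are *regular*, and only these supply samples.

> **Algorithm 3: Anonymous enforcement**
>
> Initially all levels are $0$ and $\tilde r=0$. Repeat:
>
> 1. At the current state, select by a fixed rule a symmetric equilibrium $x$ of the one-step game
> $$\lambda^i(b)=\tilde r(z^i)-\frac1N\sum_j\tilde r(z^j)+2\eta(z^i)-\frac{N+1}{N-1}\sum_{j\ne i}\eta(z^j).$$
> Play an independent draw from $x$ and observe $c$.
> 2. Let $\Pr_a$ be the law of the joint action when agent $1$ plays $a$ and the others draw independently from $x$. Set
> $$\psi_a(z)=\tfrac{N-1}N\big(\Pr\nolimits_a(z^1=z)-\Pr\nolimits_a(z^2=z)\big),\qquad\hat g=\sum_ac(a)\psi_a.$$
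> For every $z$, update $\tilde r(z)\leftarrow\Pi_{[0,1]}(\tilde r(z)+\eta(z)\hat g(z))$.
> 3. If $z$ has been occupied at $n_{k(z)}$ regular steps since its last poll, or since the start, *poll* it. A poll is a vote on "I have at least $n_{k(z)+1}$ samples of $z$". It *succeeds* if at least two agents vote yes.
> 4. After a success, raise the level of $z$ by one. Bisect $[0,1]$ with $\lceil\log_2K\rceil$ votes on "my mean reward at $z$ is at least the midpoint". Keep the upper half if more than $N/2$ agents vote yes, and the lower half otherwise. Reset $\tilde r(z)$ to the final midpoint.

The equilibrium in line 1 exists by Nash (1951). An agent without samples uses the mean $0$. The two $\eta$ terms in $\lambda^i$ are chosen so that the noise in $\hat g$ and the cost of polling can both be charged to samples held by honest agents.

**Theorem 3 (Enforcement without identification).** Let $N\ge3$, and let the common state evolve by any rule that does not anticipate the agents' coins or the reward noise. If all agents but one run Algorithm 3 for at most $K$ steps, the remaining agent's advantage is at most
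$$17\,|Z|\,(N+\kappa)\log_2(2K).$$

*Proof.* Write $L'=\log_2(2K)\le\kappa$, and fix an honest agent $w$. Level $k\ge1$ is reached only if some honest agent has $n_k$ samples, which requires $n_k\le K$. So each position has at most $L'$ levels, and bisection takes at most $\kappa|Z|L'$ steps in all.

**Step 1. One regular step.** Condition on the past, and let $\chi$ be the deviator's mixed action. Put $g=\sum_a\chi(a)\psi_a$. The deviator's expected relative reward is $\langle r,g\rangle$. Define
$$\alpha_d=\mathbb E\,\eta(z^d),\qquad\alpha_w=\mathbb E\,\eta(z^w),$$
and let $\alpha_0$ be the mean of $\eta(z^1)$ if all $N$ agents drew from $x$. Since $x$ is an equilibrium of $\lambda$,
$$\langle\tilde r,g\rangle+2\alpha_d-(N+1)\alpha_w\le-(N-1)\alpha_0.\tag{5}$$

The vector $\hat g=\sum_j\psi_{b_j}$ is a sum of independent terms. The honest terms have mean zero, because $\sum_ax(a)\psi_a=0$ by symmetry. Hence $\mathbb E\hat g=g$, and the cross terms in $\mathbb E\hat g(z)^2$ vanish. Also $\psi_a(z)^2\le\Pr_a(z^1=z)+\Pr_a(z^2=z)$. Therefore
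$$\mathbb E\sum_z\eta(z)\hat g(z)^2\le\alpha_d+\alpha_w+2(N-1)\alpha_0.\tag{6}$$

**Step 2. Cancellation.** Let $\epsilon_{z,k}$ be the error of $\tilde r(z)$ at the start of level $k$, and put $\Phi=\frac12\sum_{z,k}n_k\epsilon_{z,k}^2$. Apply Lemma 2(a) to each position and level, and use (6). Summing over regular steps,
$$\mathbb E\sum\langle r-\tilde r,g\rangle\le\mathbb E\Phi+\mathbb E\sum\Big[\frac{\alpha_d+\alpha_w}2+(N-1)\alpha_0\Big].$$

A poll of $z$ at level $k$ is preceded by its own $n_k$ steps at which $z$ is occupied and $\eta(z)=1/n_k$. So the expected number of polls is at most $\mathbb E\sum[\alpha_d+(N-1)\alpha_w]$. Each vote gives a relative reward of at most $1$.

Add these two bounds to the bound on $\langle\tilde r,g\rangle$ from (5). The terms in $\alpha_0$ cancel, and the coefficient of $\alpha_d$ is $-\frac12$. With $\Psi=\sum\eta(z^w)$ over regular steps, the advantage is at most
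$$\mathbb E\Phi+(2N+1)\,\mathbb E\Psi+\kappa|Z|L'.\tag{7}$$

**Step 3. Honest agents hold comparable data.** Let $n^j(z)$ be agent $j$'s number of samples of $z$. For honest agents $j$ and $j'$, the indicators $I,I'$ that they occupy $z$ at a regular step have equal conditional means. Since $(1+I/2)(1-I'/2)\le1+(I-I')/2$, the process $(3/2)^{n^j(z)}2^{-n^{j'}(z)}$ is a nonnegative supermartingale. By Ville's inequality, except with probability $e^{-\kappa}$,
$$n^j(z)\le2n^{j'}(z)+3\kappa\quad\text{at all times.}\tag{8}$$

Let $\mathcal E$ be the event that (8) holds for all $j,j',z$, and that every honest mean of $n\ge1$ samples is within $\sqrt{\kappa/n}$ of its true value. By the Azuma–Hoeffding inequality,
$$\Pr(\mathcal E^c)\le N^2|Z|e^{-\kappa}+2N|Z|Ke^{-2\kappa}\le1/K.$$

**Step 4. Bounding $\Phi$ and $\Psi$.** Assume $\mathcal E$. When $z$ enters level $k\ge1$, some honest agent has $n_k$ samples. By (8), all honest agents have at least $n_k/4$. Their means are therefore within $2\sqrt{\kappa/n_k}$ of $r(z)$.

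As $N\ge3$, every bisection decision agrees with at least one honest vote. So the final interval meets the convex hull of the honest means, and
$$\epsilon_{z,k}\le2\sqrt{\kappa/n_k}+1/K\le3\sqrt{\kappa/n_k}.$$
Level $0$ contributes at most $3\kappa$ to $\Phi$. Thus $\Phi\le5\kappa|Z|L'$.

At a failed poll at level $k$, some honest agent has fewer than $2n_k$ samples, because there are at least two honest agents. By (8), agent $w$ then has at most $5n_k$. After the last failed poll of the level, or from its start if none fails, $z$ is occupied at no more than $n_k$ further steps of the level. Thus $\Psi\le6|Z|L'$.

Off $\mathcal E$, we still have $\Phi\le|Z|(3\kappa+K)$ and $\Psi\le K$. Hence $\mathbb E\Phi\le9\kappa|Z|L'$ and $\mathbb E\Psi\le7|Z|L'$. Substituting into (7) proves the theorem. ∎

**Corollary 2 (Anonymous learning equilibrium).** In common-state games with known $T$, suppose only action counts are observed. There is an algorithm that satisfies Theorem 2(a), and against which every deviator's advantage is $O(N^2HD\log^2(NHDT))$.

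*Proof.* For $N=2$ use Theorem 2. Otherwise run Algorithm 1. This is possible because scenes and outcomes are the observed tuples $(s,c)$ and $(s,c,s')$. Read a bit as $1$ if anyone plays $a_2$ at the first step of its block, and ignore departures in message blocks.

A deviator can now corrupt bits. However, message lengths depend only on visit counts, so there are at most $N^2DL^2$ message episodes (Appendix A.2). In a planning block, a lone departure changes the counts and is seen at once. The proof of Proposition 1(a) therefore applies to planning blocks. After a departure, switch to Algorithm 3 with $K=HT$ and $|Z|\le D$. ∎

## 5 Lower Bounds

### 5.1 Both rates are optimal

Fix $N\ge2$, and let $H=2$ and $m=3$. The first step gives no reward and leads to one of $\ell$ common states, uniformly at random. These games have $D=3\ell N(N+1)$.

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. For every $T\ge\ell$ and every profile of learning algorithms:

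(a) In some game of this form, agent $1$ earns at most $TW^*-\frac1{32}\sqrt{\ell T/N}$ in expectation, and could earn $TW^*$ by deviating.

(b) In some game of this form, a deviator achieves
$$\mathbb ER^d_T-TW^*=\mathbb E[R^d_T-\bar R_T]\ge c_0\,\ell\ln(1+T/\ell).$$

The proof is in Appendix A.4. Part (a) is the standard bandit argument, and part (b) holds even if the honest agents share a secret seed. For fixed $N$, $H=2$ and $T\ge D^2$, the optimal worst-case regret and incentive to deviate are therefore $\tilde\Theta(\sqrt{DT})$. The optimal worst-case advantage is $\Theta(D\log T)$.

### 5.2 The match bit is not enough

A Kant-Q agent sees its own reward and one bit, which says whether all agents chose the same action. Bharadwaj et al. suggest adding a test for non-Kantian agents and a fallback strategy. With this feedback alone, no such design is effective in polynomial time.

Let $m=4N$ and $H=1$. In the game $G_{a^*}$, an agent receives $1$ if it is the only one to play $a^*$, and $0$ otherwise. Here $W^*=1/N$.

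**Theorem 5.** Let $N\ge3$. Suppose the agents observe only their own rewards and the match bit. They may use their indices, private coins and a seed known to all $N$ agents. For every profile of algorithms and every $T\le e^{N/2}/(20N)$, there is a game $G_{a^*}$ in which a deviator earns at least $T/2$ in expectation.

*Proof.* Let $n=N-1$. Consider a reference run in which every honest agent is always told reward $0$ and match bit $0$. Given the seed, their action sequences are independent. Let $p_{tj}(a)$ be the conditional probability that agent $j$ plays $a$ in round $t$, and let $M_t(a)=\sum_jp_{tj}(a)$. As $\sum_aM_t(a)=n$, some $a^*$ has $\mathbb E\sum_tM_t(a^*)\le T/4$.

The deviator plays $a^*$ if $M_t(a^*)\le n/2$, and any other action otherwise. In both cases its action $a$ has $M_t(a)\le n/2$. By the AM–GM inequality, all honest agents match it with probability at most $2^{-n}$.

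An honest agent can be rewarded only if the deviator avoids $a^*$ and exactly one honest agent plays it. In such a round $M_t(a^*)>n/2$, so this has probability at most
$$\sum_j\prod_{j'\ne j}\big(1-p_{tj'}(a^*)\big)\le ne^{1-n/2}.$$
The real run therefore coincides with the reference run, except with probability at most $5NTe^{-N/2}\le1/4$.

In the reference run, the deviator's expected reward in round $t$, given the seed, is at least $1-M_t(a^*)$. This also holds when it avoids $a^*$, since then $M_t(a^*)>1$. Its expected total is at least $3T/4$ in the reference run, and hence at least $T/2$ in the real run. ∎

In these games a reward depends only on the agent's action and on whether it is alone in choosing it, so we may take $|Z|=8N$. With action counts, Theorem 3 holds the advantage to $O(N^2\log^2(NT))$. Replacing the match bit by counts thus shortens the period of exploitation from exponential to polynomial in $N$.

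## 6 Discussion and Limitations

**What enforcement guarantees.** A deviator can still lower everyone's payoff, as a permanent defector does in the Prisoner's Dilemma. Theorem 2 says that it must share the loss. The equilibrium is a Nash equilibrium in every game of the class. We do not claim that permanent punishment is sequentially rational or robust to accidental departures.

**Coalitions.** The restriction to one deviator cannot be dropped in general. Suppose three agents split a prize of $1$ between two who choose the same action, and split it equally if all or none agree. Two colluders who secretly draw a common uniform action each earn $\frac12-\frac1{6m}>\frac13=W^*$, whatever the third agent does.

**Computation and scale.** Our results concern information and incentives, and we report no experiments. Enforcement solves stage games, which are linear programs for $N=2$. We make no polynomial-time claim in general; even for known games, punishment with three players raises hard computational problems (Borgs et al. 2010). The parameter $D$ is exponential when $N$ and $m$ both grow. We have not optimised the dependence on $N$ and $H$. Anonymous monitoring of agents with local states remains open.

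## A Proofs

### A.1 Equal share in a known game

*Proof of Lemma 1.* We use Nash (1951, Theorem 2): every finite game has a mixed equilibrium that is invariant under all its automorphisms. Work backwards from $\tilde V^i(s_{\rm end})=0$, maintaining
$$\tilde V^{\sigma(i)}(\sigma s)=\tilde V^i(s),\qquad\sum_i\tilde V^i(s)=0.$$

Choose one state $s$ from each orbit in the current layer. Consider the stage game with payoffs
$$F^i_s(b)=\tilde\rho^i(s,b)+\sum_{s'}\tilde P(s'\mid s,b)\tilde V^i(s').$$
By induction, these payoffs sum to zero and satisfy $F^{\sigma(i)}_{\sigma s}(\sigma b)=F^i_s(b)$. Every $\sigma$ that fixes $s$ is thus an automorphism of the stage game.

Take an invariant equilibrium $x(s)$, and set $x^{\sigma(i)}(\sigma s)=x^i(s)$. Invariance makes this well defined, and it gives an equilibrium at each state of the orbit. Let $\tilde V^i$ be the equilibrium payoffs. Then (2) and both identities hold, and $|\tilde V^i|\le H$ because $|\tilde\rho^i|\le1$.

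Every permutation fixes $s_1$. So the values $\tilde V^i(s_1)$ are equal, and they sum to zero. ∎

### A.2 The cooperation phase

*Proof of Proposition 1(a).* By symmetry, agent $\sigma(i)$ has the same expected return under $\sigma\pi$ as agent $i$ has under $\pi$. In a complete block without departures, every agent therefore has expected return $NW(\pi)$ and expected relative reward zero.

For each block that begins by episode $T$, let $X$ be the deviator's actual relative reward in it. The count stops at episode $T$, or at the end of an episode with a departure. Couple this with a complete block without departures, identical up to the first departure or the end of play. Let $X'$ be the deviator's relative reward in that block.

If the deviator is the sender, its first action selects the plan. If that action is neither $a_1$ nor $a_2$, we regard it as a departure from the plan for $0$.

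Given the past and the plan, $X'$ has mean zero. Moreover $X=X'$ in every block but the last, where $|X-X'|\le2NH$. Summing over blocks proves the claim. ∎

*Proof of Proposition 1(b).* Each scene is refreshed at most $L$ times, and each refresh takes at most $NL$ bits. So there are at most $N^2DL^2$ message episodes, whatever is reported. Each costs at most $H$.

Let $\mu_y$ be the mean per-capita reward in scene $y$. Consider a planning block that starts at episode $t$. For fixed $y$ and $n\le t$, apply the Azuma–Hoeffding inequality to the first $n$ visits.

- The empirical per-capita reward differs from $\mu_y$ by more than $\sqrt{\iota_t/n}$ with probability at most $2e^{-2\iota_t}$.
- By a union bound over sets of outcomes, the empirical outcome distribution has $\ell_1$ error above $2\sqrt{B_y\iota_t/n}$ with probability at most $2^{B_y}e^{-2B_y\iota_t}\le2e^{-2\iota_t}$.

Rounding changes $\hat\mu_y$ by at most $1/n$, and $0\le V\le H$. So, except with probability $4Dte^{-2\iota_t}\le1/t$, the estimates in use satisfy
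$$\big|\hat\mu_y+\langle\hat q_y,V\rangle-\mu_y-\langle q_y,V\rangle\big|\le\beta(y)\quad\text{for all }y.$$
The exceptional blocks cost at most $NHL$ in expectation.

In every other block, backward induction gives $V(s_1)\ge W^*$. Also $Q(y)-\mu_y-\langle q_y,V\rangle\le\min\{H,2\beta(y)\}$. Telescoping along the greedy plan $\pi$ gives
$$W^*-W(\pi)\le\mathbb E_\pi\sum_h\min\{H,2\beta(y_h)\}.$$
Rotating $\pi$ changes neither $W(\pi)$ nor the law of the scenes.

At the $j$-th visit to $y$, the count at the start of the block was at least $j-N$. So $\hat n(y)\ge j/4$ when $j\ge2N$. Summing over visits and using the Cauchy–Schwarz inequality,
$$\sum\min\{H,2\beta\}\le2NHD+32H\sqrt{\iota_T}\sum_y\sqrt{B_y\,n(y)}\le2NHD+32\sqrt{H^3DT\iota_T}.$$

Together these terms bound $TW^*-\mathbb E\bar R_T$. By part (a), $\mathbb ER^i_T\ge\mathbb E\bar R_T-2NH$. The terms other than the square root add up to at most $4N^2HDL^2$. ∎

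### A.3 Gradient ascent

*Proof of Lemma 2.* Let $\delta_t=u_{t+1}-u_t$. The projection inequality gives
$$\eta\langle u-u_{t+1},g_t\rangle\le\langle u-u_{t+1},\delta_t\rangle=\tfrac12\big(\|u-u_t\|^2-\|u-u_{t+1}\|^2-\|\delta_t\|^2\big).$$
Summing over $t$,
$$\sum_t\langle u-u_t,g_t\rangle\le\frac{\|u-u_1\|^2}{2\eta}+\sum_t\Big(\langle\delta_t,g_t\rangle-\frac{\|\delta_t\|^2}{2\eta}\Big).$$
Each term of the last sum is at most $\eta\|g_t\|^2/2$, which proves (a). In case (b), each term is at most $|\delta_t|$, and
$$\sum_t|\delta_t|=\sum_t\delta_t+2\sum_t\delta_t^-\le1+2\eta\sum_tg_t^-.\qquad∎$$

### A.4 Optimality of the rates

*Proof of Theorem 4(a).* Draw $\theta$ uniformly from $\{-1,1\}^\ell$, and let $\varepsilon=\frac18\sqrt{\ell/(NT)}$. At state $s$, the agents receive independent Bernoulli rewards that depend only on their own actions. The means are $\frac12$ for $a_1$, $\frac12+\theta_s\varepsilon$ for $a_2$, and $0$ for $a_3$.

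In expectation, at most $NT/\ell$ rewards depend on $\theta_s$. The KL divergence between the laws of the joint history for the two values of $\theta_s$ is thus at most $32\varepsilon^2NT/\ell=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

The current state is independent of the past. So, on average over $\theta$, agent $1$ chooses a suboptimal action with probability at least $\frac14$ in each episode. Its regret is at least $\varepsilon T/4$ for some $\theta$. A deviator who knows $\theta$ earns $TW^*$. ∎

*Proof of Theorem 4(b).* For $p\in[0,1]$, define a mixed action and a weighted rock-paper-scissors payoff by
$$x^\circ(p)=\Big(\frac14+\frac p6,\ \frac5{12}-\frac p6,\ \frac13\Big),\qquad f_p(a,a')=\det[\mathbf e_a,\mathbf e_{a'},x^\circ(p)],$$
where $\mathbf e_a$ is a standard basis vector. The function $f_p$ is antisymmetric, affine in $p$, and less than $\frac12$ in absolute value.

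The game has a parameter $\theta\in[\frac14,\frac34]^\ell$. At state $s$, a common coin $\xi\sim\mathrm{Bernoulli}(\theta_s)$ is tossed after the actions are chosen. Agent $i$ receives
$$\frac14+\frac\xi2+\frac1{2(N-1)}\sum_{j\ne i}f_\xi(b_i,b_j).$$
The average reward is $\frac14+\frac\xi2$ for all actions, so $\mathbb E\bar R_T=TW^*$. Each reward reveals $\xi$. All observations are therefore captured by the public history of states, actions and coins.

Let $x_t$ be the conditional mean of $\frac1{N-1}\sum_{j\ne d}\mathbf e_{b_j}$ at the second step of episode $t$, given this history and the current state $s$. Consider a deviator who uses only $\theta$, the public history and fresh coins. The joint law of the history and the honest agents' internal randomness is a product of two factors. The first describes the honest agents' choices and does not involve $\theta$. The second describes nature and the deviator, and does not involve that randomness. Hence $x_t$ is a function of the public history that depends on neither $\theta$ nor the deviator's strategy.

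Write $x^\circ=x^\circ(\theta_s)$ and $u=x_t-x^\circ$. The deviator plays $a_1$ at the first step. At the second it plays
$$\chi=x^\circ+\tfrac1{16}(u_2,\,-u_1,\,u_1-u_2),$$
a distribution whose entries are all at least $\frac18$. Its expected relative reward is
$$\tfrac12\det[\chi,x_t,x^\circ]=\frac{u_1^2+u_2^2}{32}\ge\frac{(\hat\theta_t-\theta_s)^2}{1152},\qquad\text{where }\hat\theta_t=6x_t(a_1)-\tfrac32.$$
To evaluate the determinant, subtract the last column from the others and add the first two rows to the third.

We use the van Trees inequality (Gill and Levit 1995). For a smooth likelihood and a prior density that is absolutely continuous and vanishes at the ends of its interval, every estimator has Bayes mean squared error at least $1/(\mathbb EI+I_0)$. Here $I$ and $I_0$ are the Fisher informations of the data and of the prior.

Draw the $\theta_s$ independently with density $4\cos^2(2\pi(\theta_s-\frac12))$, for which $I_0=16\pi^2$. Condition on all coordinates other than $\theta_s$. At a visit to $s$, the coin carries Fisher information at most $\frac{16}3$. The deviator's action carries at most $1$, since each entry of $\partial\chi/\partial\theta_s$ is at most $\frac3{16}$ in absolute value. No other factor of the likelihood depends on $\theta_s$.

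The history available at the second step of episode $t$ thus carries information at most $7(t-1)/\ell$. The current state is independent of the past and of $\theta$. So the average advantage over the prior is at least
$$\frac1{1152}\sum_{t=1}^T\frac1{7(t-1)/\ell+16\pi^2}\ge c_0\,\ell\ln(1+T/\ell).$$
Some $\theta$ attains at least this average. ∎
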